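# Tomography of Matrix Product States at Fixed Fidelity per Site from a Constant Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every open-boundary matrix product state of $N$ qudits, with local dimension $q$ and bond dimension $D$, can be reconstructed to fidelity $e^{-\varepsilon}$ per site from $O(qD^2\varepsilon^{-1}\log(qD/\varepsilon))$ copies. This number does not depend on $N$, and the failure probability is exponentially small in $N$. The state need not be injective or well conditioned, and $D$ need not be known. The measurement is collective across the copies, but it sweeps the chain once and uses a number of gates nearly linear in $N$. The same run gives a lower confidence bound on its own fidelity, valid for every pure or mixed target. For $D\ge2$ and small $\varepsilon$, the number of copies is optimal up to the logarithm. When $D$ is known, the logarithm can be removed for the mean fidelity. We also treat approximate matrix product states and, with weaker rates, local noise and higher-dimensional lattices.

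## I. Introduction

Two many-body states that differ slightly at every site have a fidelity $F$ that decays exponentially with the number $N$ of sites. For large systems a natural figure of merit is therefore the fidelity per site, $F^{1/N}$ [1]. Quantum state tomography cannot keep it close to one at modest cost unless the state has structure. In dimension $n$, the best mean fidelity obtainable from $m$ copies of an arbitrary pure state is $(m+1)/(m+n)$ [2].

Matrix product states (MPS) supply such structure. They can be learned in polynomial time [3], and their reconstructions have been certified in experiments [4]. Recent work treats agnostic learning, other tensor networks and unknown tree geometries [5]. These learners aim at a small global error and use a number of copies that grows with $N$. Under concentration assumptions, polylogarithmically many copies suffice for extensive observables [6]. Such observables do not control the fidelity, as the two orthogonal GHZ states show.

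Wang *et al.* [7] trained an MPS on measurements in random local bases and made two numerical observations. First, a fixed fidelity required about $ND^2$ copies, and a fixed fidelity per site required a number nearly independent of $N$. Their explanation was that one copy yields about $N$ bits while the model has about $ND^2$ parameters. Second, the history of the reconstruction predicted its fidelity, without further measurements or knowledge of the target. Can these two features be guaranteed for every MPS?

With a constant number of copies, $F$ is in general exponentially small, and the usual tools give nothing. Bounds on $1-F$ are vacuous, and $-\ln F$ obeys no triangle inequality. Full tomography of blocks costs a number of copies exponential in the inverse error per site. Nor can the estimate be checked afterwards. A pure target lies within trace distance $\sqrt F$ of a state orthogonal to the estimate, so a test on fresh copies needs order $1/F$ of them to establish even that $F>0$.

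We answer the question affirmatively, with a different measurement. Some change is necessary, because uniformly random local bases need exponentially many copies in the inverse error per site, already at $D=2$. We design a sweep whose amplitudes are low-order derivatives, at each site, of the $m$th power of an overlap. An inequality of Mahler [8] then shows that a likely outcome must give a good estimate, once its tensors are slightly randomized.

The sequential compression goes back to Ref. [3]. Counting rows of Young diagrams at every cut is the MPS test of Soleimanifar and Wright [9], which builds on Ref. [10]. Our compression step is a subspace version of the covariant measurement of Ref. [2], and is related to the pretty good measurement of Ref. [11].

Section II describes the procedure and its fidelity bound. Section III states its efficiency, optimality and robustness. The proofs are in the appendices.

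## II. Procedure

The input is $m\ge2$ copies of a state $\rho$ on $(\mathbb C^q)^{\otimes N}$. The output is a pure MPS $\hat\psi$. We write $F=\langle\hat\psi|\rho|\hat\psi\rangle$, which is the square of the fidelity used in Ref. [7]. An MPS of bond dimension $D$ means a pure state with Schmidt rank at most $D$ across every cut of the chain.

The sites are divided in advance into consecutive *segments*, which are swept separately. Only Sec. III C needs more than one segment. Each copy carries a memory register, of dimension one at the start of a segment.

### A. Measurement

Schur–Weyl duality gives
$$(\mathbb C^n)^{\otimes m}=\bigoplus_\lambda Q^n_\lambda\otimes P_\lambda ,$$
where $\lambda$ runs over Young diagrams with $m$ boxes and at most $n$ rows. A possibly rectangular matrix $X$ acts as $X^{\otimes m}=\bigoplus_\lambda R_\lambda(X)\otimes I$. For $r\le n$ and $\lambda$ with at most $r$ rows, put
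$$c_\lambda(n,r)=\dim Q^n_\lambda/\dim Q^r_\lambda .$$
If $W$ consists of the first $r$ rows of a Haar-random unitary in $U(n)$, Schur's lemma gives
$$c_\lambda(n,r)\int R_\lambda(W)^\dagger R_\lambda(W)\,dW=I .\tag{1}$$
Thus $\bigoplus_\lambda\sqrt{c_\lambda(n,r)}\,R_\lambda(W)\otimes I$ are the Kraus operators of a measurement on these blocks. It has outcome $W$ and maps every copy into $\mathbb C^r$. If the copies already lie in $\mathbb C^r\subset\mathbb C^n$, only the upper left $r\times r$ corner of the unitary matters.

At site $k$, join the memory and the new site of each copy into a register $\mathbb C^d$. Here $d=d_k$ is $q$ times the current memory dimension. Then perform four steps.

1. Measure the number $r=r_k$ of rows of $\lambda$, and nothing else about $\lambda$.
2. Apply the measurement $\sqrt{c_\lambda(d,r)}\,R_\lambda(W)$.
3. Apply it again. This gives $\sqrt{c_\lambda(d,r)}\,R_\lambda(B)$, with $B$ the corner of a unitary in $U(d)$.
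4. Let $\mu$ be $\lambda$ with its first column removed. Identify $Q^r_\lambda$ with $Q^r_\mu$, so that $R_\lambda=\det\cdot R_\mu$. Apply $\sqrt{c_\mu(r+1,r)}\,R_\mu(B_i)$ for $i=1,2$, with $B_i$ the corners of unitaries in $U(r+1)$.

The new memory is $\mathbb C^r$, and $r\le\min(m,d)$. We record $r$ and the contractions $X=BW$ and $Y=B_2B_1$.

Steps 3 and 4 compress nothing. They remove the square roots and absorb the projector of step 1, so that the scalar in the total Kraus operator is a polynomial in $\lambda$.

### B. Reconstruction

No optimization is needed. The tensor at site $k$ is the $r\times d$ matrix
$$M_k=\Big(Y+\frac{\zeta^{(0)}}m\Big)\prod_{n=r}^{d-1}\Big(I+\frac{\zeta^{(n)}}m\Big)\;\Big(X+\frac{\zeta'}m\Big),\tag{2}$$
where all entries of the matrices $\zeta$ are independent uniform phases. Contract these tensors along each segment. Close the last memory $\mathbb C^r$ of the segment with a row vector $\xi/\sqrt r$ of further independent phases. This defines a covector $\langle x|$, and we output $\hat\psi=x/\|x\|$.

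The matrices $X$ and $Y$ are needed only up to overall phases, and only to entrywise precision $1/(16m^2d)$.

### C. Fidelity Estimation

From the observed dimensions, compute
$$\hat K=\sum_{k=1}^N r_k(d_k-r_k+1),\qquad 
\Lambda=\frac{4\ln m+6}{m}\,\hat K+2\sum_{k\ \text{ends a segment}}\ln r_k .\tag{3}$$
The integer $\hat K$ is essentially the number of parameters allocated by the sweep. For a pure target and one segment, $r_N=1$ and the last sum vanishes.

**Theorem 1.** *Let $\rho$ be any state, let $m\ge2$, and fix any segments.*

*(a) $\mathbb E[-\ln F]\le\mathbb E\Lambda$.*

*(b) For every $t>0$, with probability at least $1-2e^{-t}$,*
$$-\ln F\le\Lambda+8\sqrt{m\hat Kt}+9t .$$

*(c) For every $\delta\in(0,1)$, with probability at least $1-2\delta$,*
$$-\ln F\le\delta^{-1}\big(\Lambda+m^{-1}\ln\delta^{-1}\big).$$

The bounds in (b) and (c) are computed from the run itself. For fixed $m,q,t$, the correction in (b) is $O(\sqrt N)$, so it vanishes per site. Part (c) is the useful one when $F$ is close to one.

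## III. Performance

### A. Efficiency

**Theorem 2.** *Let the target be an MPS of bond dimension $D$, and use one segment. Then $\hat\psi$ has bond dimension at most $D$, and for every $m\ge2$,*
$$\mathbb E[-\ln F]\le(4\ln m+6)\,\frac{qND^2}{m}.$$
*For $\varepsilon\in(0,1)$ there is an $m=O(qD^2\varepsilon^{-1}\log(qD/\varepsilon))$ such that $F^{1/N}\ge e^{-\varepsilon}$ with probability at least $1-2e^{-cN}$. The constant $c>0$ depends only on $q,D,\varepsilon$.*

The sweep is never told $D$.

**Theorem 3.** *For any $\delta'\in(0,1)$, the procedure can be implemented with $N\cdot\mathrm{poly}(m,q,\log(N/\delta'))$ quantum gates and classical operations on real numbers. This adds at most $\delta'$ to the failure probabilities in Theorems 1 and 2.*

### B. Optimality

For the mean fidelity we obtain bounds whose exponents match up to a constant factor.

**Theorem 4.** *(a) Suppose the target is pure, with known bounds $D_k$ on its Schmidt ranks, where $D_0=D_N=1$ and $D_k\le qD_{k-1}$. For every $m\ge1$, a variant of the sweep achieves*
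$$\mathbb EF\ge e^{-K/(m+1)},\qquad K=\sum_kD_k(qD_{k-1}-D_k).$$

*(b) Let $D\ge2$ and $L_0=4\lceil\log_qD\rceil$, and suppose $N\ge L_0$ and $m\ge qD^2L_0$. For every measurement on $m$ copies, with pure or mixed estimates, some MPS of bond dimension $D$ has*
$$\mathbb EF\le e^{-qND^2/(80m)} .$$

In the range of (b), the best worst-case mean fidelity is therefore $\exp[-\Theta(qND^2/m)]$. Markov's inequality applied to (b) also shows that $\Omega(qD^2/\varepsilon)$ copies are necessary for the task in Theorem 2, when $D\ge2$, $\varepsilon\le1/(160L_0)$ and $N$ is large.

Uniformly random local bases fall far short of this law in the worst case. The cause is the known invisibility of GHZ phases to such measurements [12].

**Proposition 5.** *Suppose every qubit of $m$ copies is measured along an independent uniformly random direction. Put $L=\lceil\ln(2m)/\ln(4/\pi)\rceil$. For every estimator, some MPS of bond dimension two has $\mathbb EF\le(3/4)^{\lfloor N/L\rfloor}$.*

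For large $N$, these measurements thus need $e^{\Omega(1/\varepsilon)}$ copies to reach fidelity $e^{-\varepsilon}$ per site on every MPS.

### C. Robustness

Let $\rho_k$ be the reduced state from the start of the segment through site $k$. Let $\tau_k(D)$ be the sum of its eigenvalues other than the $D$ largest.

**Theorem 6.** *For every state $\rho$, the observed dimensions satisfy $r_k\le\operatorname{rank}\rho_k$ and*
$$\mathbb E\hat K\le q\sum_{k=1}^N\min_{D\ge1}\Big(D+6\sqrt{m\,\tau_k(D)}\Big)^2 .$$

Together with Theorem 1(a), this says that the sweep balances the statistical error $D^2/m$ against the truncation error at each cut, without knowing the spectra. We give three consequences.

*Approximate MPS.* Suppose the target is pure and $\tau_k(D)\le CD^{-a}$ at all cuts. Taking $D\approx m^{1/(a+2)}$ gives
$$N^{-1}\,\mathbb E[-\ln F]=O\big(m^{-a/(a+2)}\ln m\big).$$
Unique ground states of chains with bounded nearest-neighbor interactions and a constant gap have such tails for every $a$, with $C$ independent of $N$ [13]. For them, $\varepsilon^{-1-o(1)}$ copies make this expectation at most $\varepsilon$.

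*Local noise.* Let each site of an MPS of bond dimension $D$ be corrupted independently with probability $p\le1/2$. Use segments of a length $L$ dividing $N$. Then $\tau_k(D^2)\le Lp$, and each segment end costs at most $2\ln m$. With $L=\Theta(p^{-1/2})$ and $m=\Theta(D^4p^{-1/2})$, the overlap with the noisy state satisfies
$$N^{-1}\,\mathbb E[-\ln F]=O\big(q\sqrt p\,\ln(D/p)\big).$$

*Higher dimensions.* Let the target be a projected entangled pair state of bond dimension $D$ on a $\nu$-dimensional cubic lattice tiled by cubes of side $L$. Use the cubes as segments, each in lexicographic order. Every axis-parallel line meets an initial part of a cube in an interval, so that part has at most $2\nu L^{\nu-1}$ boundary edges. Hence $r_k\le D^{2\nu L^{\nu-1}}$ and
$$\frac\Lambda N\le\frac{4\ln m+6}m\,qD^{4\nu L^{\nu-1}}+\frac{4\nu\ln D}{L}.$$
A number of copies independent of $N$ again suffices, although it is exponential in $\varepsilon^{-(\nu-1)}$.

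## IV. Conclusion and Outlook

The parameter count proposed in Ref. [7] gives the true cost of MPS tomography, up to a logarithm, even when the number of copies stays constant as the chain grows. With collective measurements it holds for every MPS. One sweep selects the bond dimensions, returns the tensors and bounds its own fidelity.

Several questions remain. We have removed the factor $\ln m$ for the mean fidelity but not for the typical fidelity per site. The fidelity bound is one-sided, and it is conservative for highly mixed targets. We do not know whether adaptive single-copy measurements attain the same rate. Finally, we do not claim that the rates for local noise or higher dimensions are optimal.

## Appendix A: Proof of the Validity of the Fidelity Bound

### 1. The Kraus operator of one site

For a set $S$ of copies, let $A_S$ project onto their antisymmetric subspace. The sum $A_j=\sum_{|S|=j}A_S$ is central in the group algebra of the symmetric group. It therefore acts on block $\lambda$ as a scalar $a_j(\lambda)$. Write $(t)_n=t(t+1)\cdots(t+n-1)$. The following is a form of the Capelli identity [14].

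**Lemma 7.** *If $\lambda$ has at most $n$ rows, then*
$$\prod_{i=1}^n(\lambda_i+n-i+t)=\sum_{j=0}^nj!\,(t)_{n-j}\,a_j(\lambda).$$

*Proof.* In variables $x_1,\dots,x_n$, put $\Delta_\lambda=\det(x_i^{\lambda_l+n-l})_{i,l}$. Let $e_j$ be the elementary symmetric polynomials. We have
$$\operatorname{Tr}\big[A_j\operatorname{diag}(x)^{\otimes m}\big]=\binom mje_je_1^{m-j}.$$
The character of $Q^n_\lambda$ is $\Delta_\lambda/\Delta_\emptyset$. Dividing by $m!$ and summing over $m$ therefore gives
$$\frac{e_j}{j!}\,\Delta_\emptyset\exp(e_1)=\sum_\lambda\frac{\dim P_\lambda}{|\lambda|!}\,a_j(\lambda)\,\Delta_\lambda .\tag{4}$$
Apply $\prod_i(x_i\partial_i+t)$ to the case $j=0$. On the right, $\Delta_\lambda$ is multiplied by $\prod_i(\lambda_i+n-i+t)$. The left side becomes
$$\exp(e_1)\det\big((n-l+t)x_i^{n-l}+x_i^{n-l+1}\big)_{i,l}.$$
Expand by columns. A term is nonzero only if the columns using the higher power are $1,\dots,j$ for some $j$. That term equals $(t)_{n-j}\,e_j\Delta_\emptyset$. Now use (4) and compare coefficients of $\Delta_\lambda$. ∎

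Weyl's dimension formula gives
$$c_\lambda(n+1,n)=\frac1{n!}\prod_{i=1}^n(\lambda_i+n-i+1).$$
Work on $(\mathbb C^r)^{\otimes m}$, where $A_j=0$ for $j>r$. The lemma with $t=1$ and $n\ge r$ shows that
$$Z_n=\sum_{j=0}^r\binom nj^{-1}A_j$$
acts as $c_\lambda(n+1,n)$. Hence $Z_r\cdots Z_{d-1}$ acts as $c_\lambda(d,r)$. The lemma with $t=0$ and $n=r$ shows that $A_r$ acts as $c_\mu(r+1,r)$ when $\lambda$ has $r$ rows, and as zero when it has fewer.

Define $T_j(Y)=\sum_{|S|=j}A_S\otimes Y^{\otimes S^c}$. Then $T_j(I)=A_j$ and $A_rY^{\otimes m}=\det(Y)\,T_r(Y)$. On a block with $r$ rows, steps 2–4 apply $c_\lambda(d,r)\,c_\mu(r+1,r)\,R_\mu(Y)R_\lambda(X)$. So the Kraus operator of all four steps is
$$\mathcal K=T_r(Y)\,Z_r\cdots Z_{d-1}\,X^{\otimes m}.\tag{5}$$
This includes the projector of step 1, because $X^{\otimes m}$ kills blocks with more than $r$ rows and $T_r(Y)$ kills those with fewer.

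### 2. Amplitudes as Taylor coefficients

Write $[\zeta^\alpha]$ for the coefficient of a squarefree monomial $\zeta^\alpha$. Give a combination $\sum_\alpha b_\alpha[\zeta^\alpha]$ the *weight* $\sum_\alpha|b_\alpha|m^{|\alpha|}$. Weights multiply when the sets of variables are disjoint. Expanding in matrix units gives
$$T_j(Y)=\frac{m^j}{j!}\sum_{\substack{J\subseteq\{1,\dots,r\}\\|J|=j}}\ \sum_{\sigma\in S_J}\operatorname{sgn}(\sigma)\Big[\prod_{i\in J}\zeta_{\sigma(i),i}\Big]\Big(Y+\frac\zeta m\Big)^{\otimes m}.$$
This has weight $\binom rjm^{2j}$. Thus each of the first $d-r+1$ factors in (5) has weight at most
$$\sum_{j\le r}m^{2j}\le\Big(\frac43m^2\Big)^r,$$
in the variables of the corresponding factor of (2). The last factor $X^{\otimes m}$ is the constant coefficient in $\zeta'$.

Let $\psi$ purify $\rho$, and fix all measurement outcomes. Let $u$ be the result of applying all the Kraus operators to $\psi^{\otimes m}$. Let $v(\zeta)$ be the result of applying all the tensors (2) to one copy of $\psi$, with exact $X,Y$ and with the last memories left open. The vector $v(\zeta)$ is affine in each variable. By the previous paragraph, $u$ is a combination of squarefree coefficients of $v(\zeta)^{\otimes m}$, of weight at most $(\frac43m^2)^{\hat K}$.

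For a polynomial $f$, put $\mathsf M(f)=\exp\mathbb E\ln|f|$, with all variables independent uniform phases. For $f=a\prod_i(z-z_i)$ of degree at most $m$, Jensen's formula gives $\mathsf M(f)=|a|\prod_i\max(1,|z_i|)$. Therefore
$$|f(0)|\le\mathsf M(f),\qquad|f'(0)|\le m\,\mathsf M(f).\tag{6}$$
Applying (6) one variable at a time gives Mahler's inequality
$$\big|[\zeta^\alpha]f\big|\le m^{|\alpha|}\,\mathsf M(f)$$
for squarefree $\zeta^\alpha$, whenever $f$ has degree at most $m$ in each variable. Take $f=\langle u|v(\zeta)^{\otimes m}\rangle/\|u\|$. Since $|f|\le\|v\|^m$, we obtain
$$\|u\|^2\le\Big(\frac43m^2\Big)^{2\hat K}\exp\big(m\,\mathbb E_\zeta\ln\|v(\zeta)\|^2\big).\tag{7}$$

### 3. From amplitudes to fidelity

The outcomes have density $\|u\|^2$ with respect to counting measure on the $r_k$ and Haar measure on the unitaries. Weighting this reference measure by $2^{-\sum_kr_k}$ makes its total mass at most one. Hence the likelihood ratio $\Gamma=2^{\sum_kr_k}\|u\|^2$ satisfies
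$$\mathbb E[1/\Gamma]\le1.\tag{8}$$
Since $\sum_kr_k\le\hat K$ and $\ln(32/9)<1.3$, Eq. (7) gives
$$\mathbb E_\zeta\ln\|v\|^2\ge\frac{\ln\Gamma}m-(4\ln m+1.3)\frac{\hat K}m.\tag{9}$$

Three corrections remain. To pass from scalars to vectors we use
$$\ln\|w\|=\mathbb E_e\ln|\langle e|w\rangle|+\text{const},\tag{10}$$
where $e$ is a uniformly random unit vector. At one site, write $\kappa=r(d-r+1)$ and note that $r\le d\le\kappa$.

*Precision.* For scalars $a,b$ and a uniform phase $z$,
$$\mathbb E_z\ln|a+b(y+z/m)|=\ln\max\big(|a+by|,\,|b|/m\big).$$
This is $m$-Lipschitz in $y$. By (10), $\mathbb E_\zeta\ln\|v\|^2$ is $2m$-Lipschitz in each entry of $X$ and $Y$. A site has at most $2rd$ such entries, so the permitted errors cost at most $\hat K/(4m)$ in total. Overall phases of $X$ and $Y$ can be absorbed in the $\zeta$'s. From now on $v$ is formed with the approximate matrices.

*Normalization.* An $r\times d$ matrix of phases has norm at most $\sqrt{rd}\le\kappa$. Hence
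$$\|M_k\|\le\exp\Big(\frac{2\kappa}m+\frac1{8m^2}\Big)\le e^{2.1\kappa/m}.$$
Consequently
$$\tilde F:=e^{-4.2\hat K/m}\langle x|\rho|x\rangle\le F\le1 .$$

*Closing the segments.* Let $n_*$ be the product of the $r_k$ at the segment ends. Some basis vector of the last memories carries at least a fraction $1/n_*$ of $\|v\|^2$. By (6) and (10), setting all other entries of the vectors $\xi$ to zero cannot increase the average of the logarithm of the norm. Including the factors $1/\sqrt r$ gives
$$\mathbb E_\xi\ln\langle x|\rho|x\rangle\ge\ln\|v\|^2-2\ln n_* .$$

Since $1.3+0.25+4.2<6$, these corrections and (9) give, for almost every outcome,
$$\mathbb E_{\zeta,\xi}[-\ln\tilde F]\le\Lambda+\frac1m\ln\frac1\Gamma.\tag{11}$$
By (8), we have $\mathbb E\ln(1/\Gamma)\le0$ and $\Pr[\ln(1/\Gamma)>t]\le e^{-t}$. The first inequality proves Theorem 1(a). The second, followed by Markov's inequality for $-\ln\tilde F\ge0$ over the phases, proves (c).

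### 4. Concentration over the phases

Fix the outcomes and reveal the phases one at a time. Their number is $V\le(2m+1)\hat K\le3m\hat K$.

The vector $\langle x|\psi\rangle$ is affine in each phase $z$. For scalars,
$$\ln|a+bz|-\mathbb E_z\ln|a+bz|=\ln|1+wz^{\pm1}|$$
for some $|w|\le1$. By (10), each increment of the Doob martingale of $\ln\tilde F$ is thus an average of functions $\ln|1+wz^{\pm1}|^2$.

For $0<s\le1/4$ and $n\ge1$, we have $(s)_n/n!\le(s/n)(en)^s$. Parseval's identity gives
$$\mathbb E_z|1+wz|^{-2s}=\sum_{n\ge0}\Big(\frac{(s)_n}{n!}\Big)^2|w|^{2n}\le1+s^2\sqrt e\sum_{n\ge1}n^{-3/2}\le e^{5s^2}.$$
By convexity, the same bound holds for each increment. So $\ln\tilde F$ falls more than $y$ below its mean with probability at most $e^{-sy+5s^2V}$. The choice $s=\min\{1/4,\sqrt{t/(5V)}\}$ makes this at most $e^{-t}$ for $y=\sqrt{20Vt}+8t$. Together with (11) and (8), this proves (b). ∎

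## Appendix B: Distribution of the Bond Dimensions

*Proof of Theorem 6.* Every Kraus operator intertwines permutations of the copies, and every measurement is complete. The marginal law of $r_k$ is therefore that of the number of rows for $\rho_k^{\otimes m}$. In particular, $r_k\le\operatorname{rank}\rho_k$.

By the Robinson–Schensted–Knuth correspondence [10], this is the law of the length of the longest strictly decreasing subsequence of $m$ independent letters drawn from the spectrum of $\rho_k$. Such a subsequence contains at most $D$ letters belonging to the $D$ largest eigenvalues. Let $H$ be the longest length using only the other letters, and put $y=m\tau_k(D)$. Counting subsequences gives
$$\Pr[H\ge h]\le\binom mh\frac{\tau_k(D)^h}{h!}\le\Big(\frac{e^2y}{h^2}\Big)^h.$$
Now $\mathbb EH^2=\sum_{h\ge1}(2h-1)\Pr[H\ge h]$. The terms with $h^2<2e^2y$ contribute at most $2e^2y$. The others contribute at most
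$$e^2y\sum_{h\ge1}\frac2h\,2^{1-h}=4e^2y\ln2 .$$
Thus $\mathbb EH^2\le36y$, and $\mathbb Er_k^2\le(D+6\sqrt y)^2$.

Within a segment, $r_k(d_k-r_k+1)\le qr_{k-1}r_k\le\frac q2(r_{k-1}^2+r_k^2)$, with initial dimension one. Summing gives $\hat K\le q\sum_kr_k^2$. ∎

*Proof of Theorem 2.* We have $r_k\le D$ and $r_N=1$, so $\hat K\le qND^2$. Theorem 1(a) gives the expectation bound. Next choose $m$ with $qD^2(4\ln m+6)/m\le\varepsilon/2$. Apply Theorem 1(b) with $t=cN$, where $c>0$ satisfies $8\sqrt{mqD^2c}+9c\le\varepsilon/2$. ∎

## Appendix C: Implementing the Measurement

We prove Theorem 3. All local dimensions are at most $qm$. The Schur and Clebsch–Gordan transforms in the Gelfand–Tsetlin basis have circuits of size polynomial in the local dimension, the number of boxes and the logarithm of the inverse error [15]. After the Schur transform, step 1 reads a function of the label $\lambda$. The identification in step 4 subtracts one from every entry of a pattern. It remains to implement the measurement (1) on a register $Q^n_\lambda$, coherently in $\lambda$.

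*Storing the outcome.* The functions $\sqrt{\dim Q^n_\lambda}\,R_\lambda(U)_{ab}$ are orthonormal in $L^2(U(n))$. Denote them by $|\lambda,a,b\rangle$. With the outcome $U$ stored in this basis, the measurement is the isometry
$$|\lambda\rangle|b\rangle\longmapsto\frac1{\sqrt{\dim Q^r_\lambda}}\sum_a|\lambda,a,b\rangle\otimes|\lambda\rangle|a\rangle,$$
where $a$ runs over the patterns of $Q^r_\lambda$. So we copy $\lambda$, move $b$ and create a maximally entangled pair, much as in the random purification of Ref. [16].

The uniform superposition of patterns can be prepared entry by entry. Given one row of a pattern, the entries of the next row range over independent intervals. The number of completions of a partial pattern is therefore Weyl's determinant with its rows summed over these intervals, and is computable in polynomial time.

*Reading the outcome.* We query the stored unitary using the compressed oracle of Ref. [17]. For completeness, let $\mathcal C$ be the real Clebsch–Gordan transform for $Q_\lambda^n\otimes\mathbb C^n$. Let $\lambda+p$ denote $\lambda$ with a box added in row $p$. The query $|U\rangle|j\rangle\mapsto|U\rangle\,U|j\rangle$ is the isometry
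$$|\lambda,a,b\rangle|j\rangle\longmapsto\sum_{i,p,a',b'}\sqrt{\frac{\dim Q^n_\lambda}{\dim Q^n_{\lambda+p}}}\;\mathcal C^{pa'}_{ai}\,\mathcal C^{pb'}_{bj}\,|\lambda+p,a',b'\rangle|i\rangle .$$
To realize it, adjoin $n^{-1/2}\sum_i|ii\rangle$ and apply $\mathcal C$ to $(a,i)$ and to $(b,j)$. Postselect a flag with amplitude $\sqrt{\dim Q^n_\lambda/(n\dim Q^n_{\lambda+p})}$. This amplitude is at most one, because $Q^n_\lambda$ occurs in $Q^n_{\lambda+p}\otimes\overline{\mathbb C^n}$. Finally update $\lambda$, and postselect the two row labels on $n^{-1/2}\sum_p|pp\rangle$. The result is $n^{-3/2}$ times the isometry. Oblivious amplitude amplification [18] removes the postselection in $O(n^{3/2})$ rounds.

Queries are controlled by $U$, so their statistics are the same as if $U$ had been measured first. Ordinary process tomography then finds $U$ up to a phase, to the precision required in Sec. II B. With $\mathrm{poly}(m,q)\log(2N/\delta')$ queries, its failure probability is at most $\delta'/(8N)$.

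There are four unitaries per site. After reading them, we discard their registers and undo the Schur transform. Compiling each site to error $\delta'/(2N)$ completes the proof. ∎

## Appendix D: Removing the Logarithm for the Mean Fidelity

We prove Theorem 4(a) by the interpolation method used for recovery maps in Ref. [19]. Define the probability densities
$$\beta_\theta(t)=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)},\qquad\beta_0=\lim_{\theta\to0}\beta_\theta .$$
Let $g$ be entire and bounded on the strip $0\le\operatorname{Re}z\le1$, with $|g(it)|\le1$ for real $t$. Hirschman's inequality [19] states that for $0<\theta<1$,
$$\ln|g(\theta)|\le\theta\int\beta_\theta(t)\ln|g(1+it)|\,dt.\tag{12}$$

Draw one number $t$ from $\beta_0$. At site $k$ perform only step 2, with $r=D_k$ and $d=qD_{k-1}$, and with $\sqrt{c_\lambda}$ replaced by $c_\lambda^{(1+it)/2}$. As in Appendix B, no diagram with more than $D_k$ rows occurs. Output the unit covector $\langle\hat\psi|=W_N\cdots W_1$.

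Let $C_m^{(k)}$ act on the first $k$ sites of $m$ copies as $c_\lambda(qD_{k-1},D_k)$ on blocks with at most $D_k$ rows, and as one on the others. For $l\le k$, the operator $C^{(l)}_m$ commutes with permutations of the copies on the first $k$ sites, and hence with $C_m^{(k)}$. Put $C_m=\prod_kC_m^{(k)}$. Let $\Pi_m$ project onto the subspace where all the row bounds hold. Integrating out $W_N,\dots,W_1$ with (1) gives
$$\int|\hat\psi\rangle\langle\hat\psi|^{\otimes m}\,dW=\Pi_mC_m^{-1}.$$
The outcome amplitude for the target $\psi$ is $\langle\hat\psi^{\otimes m}|C_m^{(1+it)/2}|\psi^{\otimes m}\rangle$. With $\Psi=\psi^{\otimes(m+1)}$, the mean fidelity at fixed $t$ is therefore
$$F_t=\big\|\Pi_{m+1}C_{m+1}^{-1/2}\big(C_m^{(1+it)/2}\otimes I\big)\Psi\big\|^2 .$$

Take
$$g(z)=\langle\Psi|C_{m+1}^{-z/2}\big(C_m^{z/2}\otimes I\big)|\Psi\rangle .$$
Then $g(0)=1$ and $|g(it)|\le1$. Also $|g(1+it)|^2\le F_t$, because $\Pi_{m+1}\Psi=\Psi$. Apply (12) and Jensen's inequality, divide by $\theta$, and let $\theta\to0$. The result is
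$$\ln\mathbb EF\ge-\sum_k\langle\Psi|\ln C^{(k)}_{m+1}-\ln C^{(k)}_m\otimes I|\Psi\rangle.\tag{13}$$

Fix $k$, and let $\gamma$ be the diagram of all $m+1$ copies at this cut. Put $\ell_i=\gamma_i+r-i$ for $i\le r$. The diagram $\lambda$ of the first $m$ copies is obtained by removing a box from some row $i$, and then
$$c_\gamma(d,r)/c_\lambda(d,r)=1+(d-r)/\ell_i .$$
By permutation invariance and Frobenius' dimension formula, row $i$ has conditional probability
$$\frac{\dim P_\lambda}{\dim P_\gamma}=\frac{\ell_i\,w_i}{m+1},\qquad w_i=\prod_{j\ne i}\Big(1-\frac1{\ell_i-\ell_j}\Big)\ge0.$$
Here $w_i$ is the factor by which the Vandermonde product of the $\ell_j$ changes when $\ell_i$ is lowered by one. The sum of these $r$ shifted products is antisymmetric, with leading part $r$ times the Vandermonde product. It therefore equals that leading part, and $\sum_iw_i=r$.

Using $\ln(1+y)\le y$, the $k$th term of the sum in (13) is at most $r(d-r)/(m+1)$. Summing over $k$ proves the claim. ∎

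## Appendix E: Proofs of the Lower Bounds

*Proof of Theorem 4(b).* We first construct a large linear space of MPS on $L\ge L_0$ sites, modeled on the MPS tangent space [20]. Put $\chi=\lfloor D/2\rfloor$. Starting from $\mathcal L_0=\mathcal R_L=\mathbb C$, choose nested subspaces
$$\mathcal L_k\subseteq\mathcal L_{k-1}\otimes\mathbb C^q,\qquad\mathcal R_{k-1}\subseteq\mathbb C^q\otimes\mathcal R_k,$$
with $\dim\mathcal L_k=\min(\chi,q^k)$ and $\dim\mathcal R_k=\min(\chi,q^{L-k})$. Form the orthogonal sum
$$\mathcal T=\mathcal L_L\oplus\bigoplus_{k=1}^L\big[(\mathcal L_{k-1}\otimes\mathbb C^q)\ominus\mathcal L_k\big]\otimes\mathcal R_k .$$
Across cut $j$, the summands with $k\le j$ have right support in $\mathcal R_j$, and the others have left support in $\mathcal L_j$. So every vector in $\mathcal T$ has bond dimension at most $2\chi\le D$. The dimension $n$ of $\mathcal T$ satisfies
$$n-1\ge(q-1)\chi^2\big(L-2\lceil\log_q\chi\rceil\big)\ge qD^2L/36 .$$

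Take $L=\min\{N,\lceil m/(qD^2)\rceil\}\ge L_0$. Let the target be a product of $b=\lfloor N/L\rfloor$ independent uniformly random states in $\mathcal T$, padded by a fixed product state. Let $\Omega_m$ be the average of its $m$-copy density operator. For one block, this average is the normalized projector onto $\operatorname{Sym}^m\mathcal T$. Comparing projectors and dimensions gives
$$\Omega_{m+1}\le\Big(\frac{m+1}{m+n}\Big)^b\,\Omega_m\otimes I .$$
A measurement $E(dx)$ with estimates $\hat\rho_x$ has average fidelity
$$\int\operatorname{Tr}\big[(E(dx)\otimes\hat\rho_x)\,\Omega_{m+1}\big]\le(1+y)^{-b},\qquad y=\frac{qD^2L}{36(m+1)}\le\frac1{18}.$$
Now $\ln(1+y)\ge35y/36$, $b\ge N/(2L)$ and $m\ge32$. Hence $b\ln(1+y)\ge qND^2/(80m)$. Some target does no better than the average. ∎

*Proof of Proposition 5.* Take a product of $\lfloor N/L\rfloor$ blocks $(|0^L\rangle\pm|1^L\rangle)/\sqrt2$ with independent uniform signs, padded by a fixed product state.

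The outcome on one copy of a block $\phi$ is a product vector $x=\bigotimes_ix_i$. Its density is $2^L|\langle x|\phi\rangle|^2$ relative to independent uniform $x_i$. The total variation distance between the two signs is therefore at most
$$\big(2\,\mathbb E|\langle0|x_1\rangle\langle1|x_1\rangle|\big)^L=(\pi/4)^L\le\frac1{2m}.$$
With $m$ copies, each sign can thus be guessed with probability at most $3/4$. The blocks are independent, so all signs can be guessed with probability at most $(3/4)^{\lfloor N/L\rfloor}$.

The candidate targets are orthonormal. Measuring the estimate in a basis containing them would guess all signs with probability equal to the average fidelity. This gives the bound. ∎
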